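# Uniqueness of Generalized Belief Propagation on Signed Graphs: Three Loops and Linear Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe showed that the signs of a binary pairwise model can force loopy belief propagation to have a unique fixed point at all interaction strengths. The graphs on which this happens have treewidth at most three. We ask how much further such a guarantee can reach when messages are passed between clusters of variables. Suppose that generalized belief propagation on a junction graph, with clusters of size at most $k$, has a unique fixed point for all interactions with given signs. If the graph of the model is 3-connected, we prove that the junction graph leaves at most **three** independent cycles unresolved, whatever $k$ is. This bound is attained. For an arbitrary graph, the treewidth is less than $3k$. Hence the least cluster size that guarantees uniqueness is within a factor of three of that of an optimal junction tree. On bounded-degree expanders, uniqueness fails at bounded strength until the clusters have linear size. We also prove a treewidth bound linear in $k$ for Kikuchi approximations whose clusters are cliques. None of these results assumes that the free energy is convex.

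## 1 Introduction

Loopy Belief Propagation (LBP) is used when the treewidth of a graphical model is too large for exact inference. Its output is easiest to interpret when the fixed point is unique, and most conditions for uniqueness require weak interactions [1, 2]. Watanabe [3] found a condition of another kind. On certain graphs, a suitable pattern of attractive and repulsive edges gives uniqueness at every strength, even though the Bethe free energy is not convex. He classified these signed graphs completely.

All graphs in that classification have treewidth at most three, so none of them needs approximate inference. The usual way to strengthen LBP is Generalized Belief Propagation (GBP), which treats clusters of variables exactly [4, 5]. One could hope to absorb the harmful cycles into clusters and let frustration control the others. Can signs and clusters together guarantee uniqueness on graphs that are beyond the junction tree algorithm?

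We show that they cannot, for every junction graph and for every Kikuchi approximation built on cliques. For junction graphs the reason is a sharp bound: in a 3-connected model, frustration can control at most three independent cycles, regardless of the size of the graph or of the clusters. Our conditions are necessary ones. They determine the least cluster size of a junction graph with a uniqueness guarantee up to a factor of three, for every signed graph.

Section 2 gives the background on GBP. Section 3 reviews earlier conditions and states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Generalized Belief Propagation, covering graphs and Kikuchi free energy

Let $G=(V,E)$ be a finite connected simple graph, with treewidth $\operatorname{tw}(G)$. We consider models
$$p(x)\propto e^{\theta(x)},\qquad \theta(x)=\sum_{ij\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i,\qquad x\in\{\pm1\}^V .$$
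Given $s:E\to\{\pm1\}$, the model *has signs $s$* if $s(ij)J_{ij}>0$ on every edge.

The sign of a path or cycle is the product of its edge signs. A subgraph is *balanced* if all its cycles are positive. Equivalently, some gauge transformation $x_i\mapsto g_ix_i$, $g_i=\pm1$, makes all its edges positive. Gauge transformations preserve the number of fixed points. Every balanced subgraph extends to a connected spanning one, by adding the missing vertices and then edges between different components.

### 2.1 Junction graphs and their covers

A *junction graph* [4] is a finite connected graph $\Gamma$ with a cluster $C_a\subseteq V$ at each node and a separator $S_{ab}\subseteq C_a\cap C_b$ on each arc. For each $i\in V$, the nodes and arcs containing $i$ must form a nonempty tree $\Gamma_i$. Each term of $\theta$ is assigned to a cluster containing its variables, and $\psi_a$ is the exponential of the sum of the terms assigned to $a$. The update is
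$$\mu^{\rm new}_{a\to b}(x_{S_{ab}})\propto\sum_{x_{C_a\setminus S_{ab}}}\psi_a(x_{C_a})\prod_{c\in N_a\setminus b}\mu_{c\to a}(x_{S_{ca}}). \tag{1}$$
Fixed points consist of positive messages, taken up to scaling. LBP is the case in which the clusters are the vertices and edges of $G$, joined by incidence.

We use the cluster version of the computation tree [1, 6]. Let $\tilde\Gamma$ be the universal covering tree of $\Gamma$. Define a graph $\tilde G$ whose vertices are the lifts of the trees $\Gamma_i$. If the edge $ij$ is assigned to $a$, then for each lift $\tilde a$ of $a$, join the lifts of $\Gamma_i$ and $\Gamma_j$ that contain $\tilde a$.

The map $\tilde G\to G$ is a covering, and the free group $\pi_1(\Gamma)$ acts freely and transitively on its fibers. Let the *bag* of $\tilde a$ consist of the lifted trees through $\tilde a$. It has $|C_a|$ elements, and these bags form a tree decomposition of $\tilde G$.

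**Definition 1.** Let $H\subseteq G$ be connected, let $\tilde H$ be a component of its preimage in $\tilde G$, and let $\Lambda_H\le\pi_1(\Gamma)$ be the stabilizer of $\tilde H$. The *unresolved rank* $r(H)$ is the rank of the free group $\Lambda_H$.

The group $\Lambda_H$ is the image of $\pi_1(H)$ in $\pi_1(\Gamma)$. Thus $r(H)$ counts the independent cycles of $H$ that the algorithm unwraps instead of treating exactly. For LBP it is the cycle rank $|E(H)|-|V(H)|+1$. For a junction tree it is zero.

### 2.2 The Kikuchi free energy

Choose cliques of $G$ that cover its vertices and edges, and let $X$ be the simplicial complex of all their subsets, called *faces*. The counting numbers are defined by $\sum_{\sigma\supseteq\tau}c_\sigma=1$ for every nonempty face $\tau$. Let $L(X)$ be the convex set of strictly positive, consistent distributions $q=(q_\sigma)_{\sigma\in X}$. The *Kikuchi free energy* is
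$$F_X(q)=-\sum_{ij}J_{ij}\mathrm E_{q_{ij}}[x_ix_j]-\sum_i h_i\mathrm E_{q_i}[x_i]+\sum_{\sigma\ne\emptyset}c_\sigma\sum_{x_\sigma}q_\sigma\log q_\sigma .$$
Its stationary points are the beliefs at the positive fixed points of region-based GBP [5]. When $X$ is a graph, $F_X$ is the Bethe free energy.

Put $\Theta_X(q)=\sum_\sigma c_\sigma\log q_\sigma(x_\sigma)$, a function of $x$. Use the moments of the monomials $x^\tau=\prod_{i\in\tau}x_i$, $\emptyset\neq\tau\in X$, as coordinates on $L(X)$. The derivative of $F_X$ in the coordinate $\tau$ is the coefficient of $x^\tau$ in $\Theta_X(q)-\theta$. Therefore
$$q\text{ is stationary}\iff\Theta_X(q)-\theta\text{ is constant}. \tag{2}$$
The Hessian does not depend on $\theta$, and it is the identity at the uniform point. The definition of $c_\sigma$ also gives
$$\sum_\sigma c_\sigma\sum_{\emptyset\ne\tau\subseteq\sigma}g_\tau=\sum_{\emptyset\ne\tau\in X}g_\tau\qquad\text{for any family }(g_\tau). \tag{3}$$

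We need the following fact about the Bethe case.

**Theorem 1** (Index sum [7]). *If all stationary points of the Bethe free energy are nondegenerate, the signs of their Hessian determinants sum to one.*

## 3 Signed graphs and clusters with unique solution

### 3.1 Existing conditions on uniqueness

Watanabe's theorem excludes a vertex with two positive loops as a signed minor. We restate it in terms of subgraphs, together with a fact from its proof.

**Theorem 2** ([3], Theorem 3, Lemma 2 and Section 4.2). *LBP on a connected signed graph has a unique fixed point for all models with the given signs if and only if every connected balanced subgraph has cycle rank at most one. Otherwise, some model with these signs has a stationary point with negative Hessian determinant.*

For cluster methods, the known guarantees at arbitrary strength come from having a single cycle [4, 6] or from convexity of the free energy [8, 9, 10]. Loh and Wibisono [10] prove their convexity condition necessary in the Bethe case. These conditions ignore signs. Theorem 2 shows that convexity is not necessary once signs are prescribed, so a bound for convex approximations would not answer our question. Recent work [11] studies the topology of the fixed point set beyond the range of Theorem 2, again for ordinary LBP.

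### 3.2 Statement of main theorems

**Definition 2.** A junction graph is *$s$-unique* if (1) has at most one fixed point for every model with signs $s$. A complex $X$ is *$s$-unique* if $F_X$ has at most one stationary point in $L(X)$ for every such model.

**Theorem 3.** *Let $\Gamma$ be an $s$-unique junction graph for $G$, with clusters of size at most $k$.*

1. *Every connected balanced subgraph $H$ has $r(H)\le1$.*
2. *Every subgraph $K$ that is a subdivision of a simple 3-connected graph has $r(K)\le3$. In particular, $r(G)\le3$ if $G$ is 3-connected.*
3. *$\operatorname{tw}(G)+1\le3k$.*

*These conclusions hold even if uniqueness is assumed only at $h=0$.*

A junction tree is $s$-unique for every $s$. So the least cluster size $\kappa(G,s)$ of an $s$-unique junction graph satisfies
$$\frac{\operatorname{tw}(G)+1}{3}\le\kappa(G,s)\le\operatorname{tw}(G)+1 .$$

On expanders the failure of uniqueness does not require extreme interactions. Write $\partial U$ for the set of edges leaving $U$.

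**Theorem 4.** *Let $G$ have $n\ge2$ vertices and maximum degree $\Delta$. Suppose $|\partial U|\ge\gamma|U|$ whenever $|U|\le n/2$, where $\gamma>0$. For every $s$ and every junction graph with clusters of size at most $\gamma n/(12\Delta)$, there is a model with signs $s$, with $h=0$ and with*
$$\max_{ij}|J_{ij}|\le(16+8\log\Delta)/\gamma$$
*that has two fixed points with different beliefs.*

A Kikuchi approximation need not come from a junction graph, and it requires a different argument.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $X$ be generated by cliques of $G$, of size at most $k$, that cover $G$. If $X$ is $s$-unique for some $s$, then $\operatorname{tw}(G)\le Ck$.*

### 3.3 Examples

**(Ex.1) Three is attained.** Take a connected graph with all edges positive and with three pairwise nonadjacent vertices $1,2,3$. Add negative edges $12,23,13$. Let $\Gamma$ be the factor graph with one cluster for the original graph, one for each new edge, and the singletons $\{1\},\{2\},\{3\}$. Then $r(G)=3$.

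We check that $\Gamma$ is $s$-unique. Minimizing over each factor belief leaves the Bethe free energy as a function of three means. After scaling by standard deviations, its Hessian form is
$$Q(\xi)=\xi^{\top}R^{-1}\xi+\sum_{i<j}Q_{ij},\qquad Q_{ij}=\frac{\beta_{ij}^2(\xi_i^2+\xi_j^2)-2\beta_{ij}\xi_i\xi_j}{1-\beta_{ij}^2}\ge-\min(\xi_i^2,\xi_j^2).$$
Here $\beta_{ij}<0$ is the correlation on a new edge. The matrix $R$ is the correlation matrix of $x_1,x_2,x_3$ in the large cluster, and its entries are nonnegative by the FKG inequality.

If $\xi\ne0$ has no two entries of opposite sign, then $Q>0$. Otherwise we may assume $\xi_1>0$ and $\xi_2\ge0>\xi_3$. Minimizing the first term over $\xi_2$ shows that it is at least $\xi_1^2+\xi_3^2$. Also $Q_{13}\ge-\xi_1^2$, $Q_{23}\ge-\xi_3^2$ and $Q_{12}>0$. So $Q>0$, and the fixed point is unique.

This family contains Watanabe's signed $K_4$, and also 3-connected graphs of arbitrarily large treewidth. With all signs positive, the same junction graphs fail to be $s$-unique, by Theorem 3(1).

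**(Ex.2) The factor in Theorem 3(3) is at least two.** Place $n\ge2k$ vertices on a circle and join those at distance less than $k$. The intervals of $k$ vertices form a junction graph that is a single cycle. Its fixed point is unique by the Perron–Frobenius theorem, as in [6]. All degrees in $G$ are $2k-2$, so $\operatorname{tw}(G)\ge2k-2$.

**(Ex.3) Grids.** The $L\times L$ grid has treewidth $L$. No sign pattern and no junction graph with clusters of size at most $L/3$ guarantee uniqueness on it.

## 4 Proofs: conditions in terms of balanced subgraphs

### 4.1 Graph theoretic results

The first lemma is the source of the number three. When $\varphi$ is injective it follows from the classification in [3]. The choice of a largest component in the proof is borrowed from Tutte's treatment of peripheral cycles [12].

**Lemma 1.** *Let $K$ be a simple 3-connected signed graph, and let $\varphi$ be a linear map on its cycle space over $\mathbb F_2$. If $\varphi$ has rank at most one on the cycle space of every balanced subgraph, then $\operatorname{rank}\varphi\le3$.*

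*Proof.* The sign is a linear functional on the cycle space. In a block (a nonseparable multigraph), its kernel is spanned by positive cycles. To see this, induct along an ear decomposition. If some cycle through the new ear is positive, add it to the spanning set. If none is, the old graph is balanced, since otherwise we could join the ends of the ear to a negative cycle by disjoint paths and obtain both signs. In that case the kernel does not grow.

Suppose $\operatorname{rank}\varphi\ge4$. Call a cycle $Z$ *good* if it is positive and $\varphi(Z)\ne0$. By the first paragraph, a good cycle exists.

Fix any good $Z$, and choose a gauge in which its edges are positive. A *piece* is a chord of $Z$, or a component of $K-V(Z)$ together with its edges to $Z$. Its vertices on $Z$ are its *attachments*. From now on, an *ear* is a path in a piece that joins two distinct attachments and otherwise avoids $Z$. The map $\varphi$ induces a map $\bar\varphi$ on the cycle space of $K/Z$, with values modulo $\varphi(Z)$. Each ear becomes a cycle of $K/Z$, and we call its image under $\bar\varphi$ its *value*.

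**Claim 1.** *All negative ears in one piece have the same value, and negative ears take at least three different values.*

A positive cycle of $K/Z$, together with $Z$, gives a balanced subgraph of $K$. So $\bar\varphi$ vanishes on it. Each piece $Y$ becomes a block of $K/Z$. By the first paragraph, $\bar\varphi$ equals the sign functional times a fixed vector $v_Y$ on this block, where we take $v_Y=0$ if the block is balanced. The $v_Y$ span a space of dimension at least three.

If $v_Y\ne0$, then $Y$ contains a negative ear or a negative cycle meeting $Z$ in at most one vertex. In the second case, two disjoint paths from that cycle to $Z$, one possibly trivial, give ears of both signs. This proves the claim.

Two negative ears with different values therefore lie in different pieces. Any cycle made of both ears and edges of $Z$ is good. Say that two ears *cross* if their four ends are distinct and alternate on $Z$.

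**Claim 2.** *Negative ears with different values do not cross.*

Suppose that $R,R'$ cross and have values $v\ne v'$. Their ends divide the edges of $Z$ into consecutive arcs $Q_1,\dots,Q_4$. Take a negative ear $R''$ with a third value $v''$. Its ends divide $Z$ into two arcs, and these cannot be $Q_1\cup Q_3$ and $Q_2\cup Q_4$. So we can choose one edge in each of the two arcs, lying in opposite $Q_i$.

Deleting these edges splits $Z$ into two paths, and each of $R,R',R''$ joins one path to the other. The union of the paths and ears is balanced, since each of its cycles uses two ears. It carries the values $v+v'$ and $v+v''$. These are distinct and nonzero, hence independent over $\mathbb F_2$. This contradicts the hypothesis and proves the claim.

It follows that, for negative ears $R,R'$ with different values, both ends of $R'$ lie on one closed arc between the ends of $R$. Hence:

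(∗) *$Z\cup R\cup R'$ contains a good cycle that misses the interior of one of the two arcs between the ends of $R$.*

If $Z$ is Hamiltonian, then $R$ is a chord and both arcs have interior vertices. So some good cycle is not Hamiltonian. Now choose a good $Z$ and a component $D$ of $K-V(Z)$ with $|D|$ as large as possible. Let $A$ be the set of attachments of $D$, so that $|A|\ge3$. By maximality,

(∗∗) *no good cycle avoids both $D$ and a vertex of $A$.*

Call an ear *outer* if it avoids $D$. By Claim 1 there are outer negative ears $R_1,R_2$ with different values.

Suppose some outer ear $R$ has a vertex of $A$ in the interior of each of its arcs. If $R$ is positive, the two cycles of $Z\cup R$ through $R$ are positive and sum to $Z$, so one of them is good. If $R$ is negative, apply (∗) to $R$ and one of $R_1,R_2$. Either way we contradict (∗∗). So there is no such ear.

Consequently, a piece attached strictly between consecutive vertices $a,a'$ of $A$ has all its attachments on that segment of $Z$. If the segment had an interior vertex, $\{a,a'\}$ would separate it from $D$. Thus $A=V(Z)$, and the ends of every outer ear are adjacent on $Z$. Since $K$ is simple, there are no chords. The piece containing $R_1$ therefore has at least three attachments, pairwise adjacent on $Z$. So $Z$ is a triangle.

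Within its piece, join the interior of $R_1$ to the third vertex of $Z$. This gives three ears whose signs multiply to $+1$, so two of them are negative. The same holds for $R_2$. Hence some two negative ears with different values have the same ends. They form a good cycle avoiding $D$ and the third vertex of $Z$, contrary to (∗∗). ∎

**Lemma 2.** *If the clusters have size at most $k$ and a connected subgraph $K$ has $r(K)\le3$, then $\operatorname{tw}(K)+1\le3k$.*

*Proof.* Restrict the bags of $\tilde\Gamma$ to $\tilde K$ and take the quotient by $\Lambda_K$. This places subsets of $V(K)$, of size at most $k$, on the nodes of $\tilde\Gamma/\Lambda_K$. Every edge of $K$ lies in a bag, and every vertex occupies the nodes of a finite connected subgraph. Let $\Gamma'$ be the union of these subgraphs. Its cycle rank is at most three.

If $\Gamma'$ contains no subdivision of $K_4$, it has a tree decomposition with at most three nodes in each part. Replace each node by its bag.

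Otherwise the subdivision of $K_4$ contains every cycle of $\Gamma'$, and deleting two of its branch nodes leaves a forest. Add their two bags to all other bags, and join the components of the forest arbitrarily.

In both cases we get a tree decomposition of $K$ with bags of size at most $3k$. ∎

For Theorem 5 we need subgraphs on which the Kikuchi approximation reduces to the Bethe approximation. Subcomplexes of $X$ are understood to contain all vertices.

**Definition 3.** Let $Y\subseteq X$ be a subcomplex. Suppose that, for some $\sigma\in X$, the nonempty faces of $Y$ inside $\sigma$ are exactly the vertices and edges of a tree on $\sigma$. Adding all subsets of $\sigma$ to $Y$ is then an *expansion*. The subcomplex $Y$ is *closed* if $\alpha\cup\beta\in Y$ whenever $\alpha,\beta\in Y$ intersect and $\alpha\cup\beta\in X$. A subgraph of $G$ is *tame* if some sequence of expansions turns it into a closed subcomplex.

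The next lemma adapts the "connectifier" arguments of induced subgraph theory [13].

**Lemma 3.** *Let $m\ge2$ and $t(m)=m2^{4m^2}$. Assume that every set of $4m^2$ vertices contains a face or an independent set of size $m$. Let $A$ be a connected vertex set. Let $U$ be an independent set of at least $t(m)$ vertices outside $A$, each with a neighbor in $A$. Then $G[A\cup U]$ contains a tame tree with exactly $m$ vertices in $U$, all of them leaves.*

*Proof.* Put $\ell=2^{4m^2}$. We first find an induced path $Q\subseteq A$ and vertices $z_1,\dots,z_m\notin Q$ with the following properties.

- Each $z_i$ has a neighbor on $Q$, and the $z_i$ form an independent set or a face.
- Each $z_i$ starts an induced path, its *leg*, whose only vertex in $U$ is the last one. A leg may be a single vertex.
- The legs are disjoint from each other and from $Q$. Only their first vertices have neighbors on $Q$ or on other legs.

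Shrink $A$ to a minimal connected set in which every vertex of $U$ has a neighbor, and take a breadth-first tree of $G[A]$. If it has at most $\ell$ leaves, then at most $\ell$ induced paths cover $A$. One of them has $m$ neighbors in $U$, and we take these as the $z_i$.

Suppose there are more than $\ell$ leaves. By minimality, each leaf is the only neighbor in $A$ of some vertex of $U$. Keep only these vertices of $U$, and make $A$ minimal again. In $G'=G[A\cup U]$ the vertices of $U$ now have degree one.

Take a breadth-first tree of $G'$ rooted in $A$. Walk from the root to a leaf, always choosing a child with the most leaves below it. If the successive numbers of children are $d_1,d_2,\dots$, then
$$\ell\le\prod_j d_j\le2^{\sum_j(d_j-1)}.$$
So the part $Q$ of this walk that lies in $A$ has at least $4m^2$ neighbors outside $Q$. Choose the $z_i$ among them, using the hypothesis.

If $z_i\in U$, its leg is trivial. Otherwise, minimality of $A$ shows that $U$ is not contained in one component of $G'-z_i$. Choose a component $D_i$ that meets $U$ and does not contain $Q$. The other $z_j$ lie in the component of $Q$. Each connected set $D_i\cup\{z_i\}$ therefore lies in the component of $Q$ in $G'-z_j$, for $j\ne i$. So the $D_i$ are disjoint and mutually nonadjacent. Take as leg a shortest path from $z_i$ to $U$ through $D_i$.

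We now build the tree. If the $z_i$ form a face, none of them lies in $U$, because we are in the second case and each has degree at least two. Take a tree on this face together with the legs. One expansion gives the whole subcomplex induced on these vertices, which is closed.

If the $z_i$ are independent, take $Q$, the legs, and one edge $z_ip_i$ with $p_i\in Q$ for each $i$. The only faces on these vertices with more than two elements are triangles $\{z_i,p,p'\}$ with $pp'$ an edge of $Q$. Let $Q_i$ be the maximal subpath of $Q$ through $p_i$ all of whose edges form faces with $z_i$. Add these triangles one at a time, moving away from $p_i$. Each step is an expansion. If two edges of a face $\{z_i,p,p'\}$ are now present, then $p$ or $p'$ lies on $Q_i$, so the face was added. Hence the result is closed. ∎

### 4.2 Proof of Theorems 3 and 4

The next lemma is a Peierls argument on the cover.

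**Lemma 4.** *Let $H$ be a spanning balanced subgraph of $G$, and let $\Delta$ be the maximum degree of $G$. Suppose that at least $\iota|U|$ lifted edges of $H$ leave every finite $U\subseteq V(\tilde G)$, where $\iota>0$. Put $J=(4+2\log\Delta)/\iota$. Consider the model with signs $s$ and $h=0$, with strength $J$ on $H$ and strength $\iota J/(2\Delta)$ elsewhere. Then (1) has two fixed points with different beliefs.*

*Proof.* Choose a gauge in which $H$ is positive, and lift the model to $\tilde G$. Flipping a finite set $U$ in the all-plus configuration multiplies the weight by
$$w(U)=\exp\Big(-2\sum_{e\in\partial U}J_e\Big)\le e^{-\iota J|U|}=(e^4\Delta^2)^{-|U|}.$$
This weight factorizes over the components of $U$. Call two finite connected sets incompatible if they intersect or are adjacent. At most $(e\Delta)^j$ connected sets of size $j$ contain a given vertex. Thus, for connected $U$,
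$$\sum_{U'\text{ incompatible with }U}w(U')e^{|U'|}\le(\Delta+1)|U|\sum_{j\ge1}(e^2\Delta)^{-j}\le|U|.$$

This is the Kotecký–Preiss condition [14]. It implies that the terms of the cluster expansion incompatible with $U$ have absolute sum at most $|U|$. Let $P_W$ be the Gibbs distribution on a finite set $W$ with all outside spins equal to $+1$. By this absolute convergence, $P_{W_t}$ converges on local functions along every increasing sequence of finite sets $W_t$. Moreover, for every $W$ and $v$,
$$P_W(x_v=-1)\le\sum_{\text{connected }U\ni v}w(U)\le\sum_{j\ge1}e^{-3j}<\tfrac12. \tag{4}$$

Run (1) in parallel, starting from messages concentrated on all-plus. Lift $a\to b$ to $\tilde a\to\tilde b$, and let $S$ be the lifted separator. Let $B_t$ consist of the nodes on the side of $\tilde a$ at distance less than $t$ from it. Let $W_t$ consist of the vertices of $\tilde G$ whose trees lie inside $B_t$. Every edge at a vertex of $W_t$ is assigned to a node of $B_t$.

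Take $t$ so large that no vertex of $S$ reaches the far boundary of $B_t$. Unrolling (1) shows that $\mu^t_{a\to b}(y)$ is proportional to the partition function of the edges assigned to $B_t$, with $x_S=y$, with $W_t$ free, and with all other spins $+1$. Hence $\mu^t_{a\to b}(y)/\mu^t_{a\to b}(+)$ is the $P_{W_t}$-expectation of the factor by which these edge weights change when $S$ is reset from all-plus to $y$. That factor is a positive local function that does not depend on $t$.

The messages therefore converge to positive limits, and these form a fixed point by continuity. In the same way, the beliefs at large times are marginals of distributions $P_W$. By (4), the limiting belief of every variable favors $+1$. Since $h=0$, reversing all spins gives a second fixed point. ∎

*Proof of Theorem 3.* (1) Suppose that a connected balanced $H$ has $r(H)\ge2$. Extend it to a connected spanning balanced subgraph. This only enlarges $\Lambda_H$, which therefore remains a nonabelian free group. The group acts freely on $\tilde H$ with finite quotient, so $\tilde H$ is quasi-isometric to a regular tree of degree at least four.

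For graphs of bounded degree, positivity of the isoperimetric constant $\inf_U|\partial U|/|U|$ is invariant under quasi-isometry [15]. All components of the preimage of $H$ are isomorphic to $\tilde H$. So Lemma 4 applies and contradicts uniqueness at $h=0$.

(2) Abelianize the surjection $\pi_1(K)\to\Lambda_K$ and reduce modulo two. This gives a linear map $\varphi$ from the cycle space of $K$ onto $\mathbb F_2^{r(K)}$. Every balanced subgraph of $K$ lies in a connected one, whose group is cyclic by (1). So $\varphi$ has rank at most one on it. Replace each subdivided edge by a single edge of the same sign, and apply Lemma 1.

(3) We may assume $\operatorname{tw}(G)\ge3$. Among the simple topological minors of $G$ with the same treewidth, take one with fewest vertices. It is 3-connected. Indeed, otherwise it is contained in a clique-sum of order at most two of smaller topological minors, and one of these has the same treewidth. Apply (2) and Lemma 2 to its subdivision in $G$. ∎

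*Proof of Theorem 4.* Choose a gauge with the largest number of positive edges, and let $H$ consist of these edges. Then $H$ contains at least half of every cut, since otherwise flipping one side would increase that number. Below, $\partial_H$ counts lifted edges of $H$.

Let $U\subseteq V(\tilde G)$ have at most $n/2$ vertices, and let $f(i)$ be the number of lifts of $i$ in $U$. Summing over the level sets of $f$ gives
$$|\partial_HU|\ge\sum_{ij\in E(H)}|f(i)-f(j)|\ge\gamma|U|/2 .$$

Now let $U$ be any finite set, and let $k$ be the largest cluster size. Root a finite tree decomposition of $\tilde G[U]$ with bags of size at most $k$. Choose a lowest node whose subtree contains more than $n/2$ remaining vertices. Delete its bag, set the other vertices of that subtree aside, and repeat.

The deleted set $Y$ has $|Y|\le2k|U|/n\le\gamma|U|/(6\Delta)$, and every component of $U\setminus Y$ has at most $n/2$ vertices. Since $\gamma\le\Delta$,
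$$|\partial_HU|\ge\frac\gamma2(|U|-|Y|)-\Delta|Y|\ge\frac\gamma4|U|.$$
Apply Lemma 4 with $\iota=\gamma/4$. ∎

### 4.3 Proof of Theorem 5

Throughout this subsection $X$ is $s$-unique. The first lemma excludes dense subgraphs, and the second excludes certain sparse ones.

**Lemma 5.** *If $W\subseteq V$ contains no face with more than $m$ elements, then $W$ contains an independent set of size at least $|W|/(4m)$.*

*Proof.* Otherwise $G[W]$ is not $4m$-colorable, so some $G[W']$ with $W'\subseteq W$ has minimum degree at least $4m$. Choose a gauge maximizing the number of positive edges in $G[W']$. Each vertex of $W'$ then meets at least $2m$ of them.

Put $J=1$ on these edges, and give all other edges small interactions with the prescribed signs. Put $h=0$ on $W'$ and $h=1$ elsewhere. Let $x^*$ be either of the two configurations that are constant on $W'$ and $+1$ elsewhere. Identify a configuration with the set $U$ on which it differs from $x^*$, and put $\mathcal E(U)=\theta(\emptyset)-\theta(U)$.

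A face containing $i\in W'$ contains at most $m-1$ other vertices of $W'$. So, if the small interactions are small enough,
$$\mathcal E(\tau)-\mathcal E(\tau\setminus i)\ge1\qquad(i\in\tau\in X). \tag{5}$$
We show that, for large $\lambda$, the model $\lambda\theta$ has a stationary point concentrated near $x^*$. The two choices of $x^*$ then contradict uniqueness.

For $y\in[-1,1]^{X\setminus\{\emptyset\}}$ and $y_\emptyset=0$, prescribe the probability that all of $\tau$ is flipped to be $p_\tau=\exp(-\lambda\mathcal E(\tau)+y_\tau)$. By inclusion–exclusion and (5), the probability that exactly $\tau$ is flipped within $\sigma$ is
$$q_\sigma(\tau)=\sum_{\tau\subseteq\rho\subseteq\sigma}(-1)^{|\rho\setminus\tau|}p_\rho=p_\tau(1+o(1))$$
as $\lambda\to\infty$, uniformly in $y$. Thus $q\in L(X)$.

If $U$ is a face and $f(\emptyset)=0$, then Möbius inversion and (3) give $\sum_\sigma c_\sigma f(U\cap\sigma)=f(U)$. Applying this to $f=\log p$, we get
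$$(\Theta_X(q)-\lambda\theta)(U)-(\Theta_X(q)-\lambda\theta)(\emptyset)=y_U+o(1)\qquad(\emptyset\ne U\in X).$$
The error is continuous in $y$. By Brouwer's theorem, some $y$ makes all these differences vanish.

Finally, $\Theta_X(q)-\lambda\theta$ is a multilinear polynomial in the flip indicators whose monomials are indexed by faces. Such a polynomial is determined by its values on faces. So it is constant, and $q$ is stationary by (2). ∎

**Lemma 6.** *No connected tame subgraph $H$ contains a connected balanced subgraph of cycle rank two.*

*Proof.* We extend each $q\in L(H)$ to a point $\hat q\in L(X)$. Give the vertices outside $H$ the uniform distribution. By (3), on any complex,
$$\Theta(q)=\sum_\tau g_\tau,\qquad g_\tau=\sum_{\rho\subseteq\tau}(-1)^{|\tau\setminus\rho|}\log q_\rho .$$

At an expansion by $\sigma$, let $q_\sigma$ be the Markov distribution on the given tree with the given marginals. The sum of $g_\tau$ over all $\tau\subseteq\sigma$ is $\log q_\sigma$. So is the sum over the vertices and edges of the tree. Hence $\Theta$ does not change.

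Once we reach a closed subcomplex $Y$, the maximal faces of $Y$ inside any $\sigma\in X$ partition $\sigma$. Let $\hat q_\sigma$ be the product of their distributions. These products are consistent, because the partitions are compatible with restriction. A face $\tau\notin Y$ splits into at least two independent parts, so $g_\tau=0$.

Thus $\Theta_X(\hat q)-\Theta_H(q)$ is constant. The map $q\mapsto\hat q$ is injective and analytic, and it sends the uniform point to the uniform point. By (2), it sends stationary points of a model on $H$ to stationary points of the same model on $X$, with all parameters off $H$ equal to zero.

It remains to make those zero interactions nonzero. The function
$$\det\nabla^2F_H(q)\,\det\nabla^2F_X(\hat q)$$
is analytic on the connected set $L(H)$ and equals one at the uniform point. So its zero set $N$ has measure zero. Regard $\Theta_H$ as a smooth map from $L(H)$ to the parameter space $(J,h)$ of $H$, which has the same dimension. Then $\Theta_H(N)$ also has measure zero.

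Suppose $H$ contains a connected balanced subgraph of cycle rank two. By Theorem 2 and the inverse function theorem, there is a nonempty open set of models on $H$, with signs $s$, each having a stationary point with negative Hessian determinant. Choose one outside $\Theta_H(N)$. By Theorem 1 it has a second stationary point. Both extend to nondegenerate stationary points of $F_X$. By the implicit function theorem, both persist when the other edges of $G$ receive small interactions with signs $s$. This contradicts uniqueness. ∎

*Proof of Theorem 5.* Put $n_0=t(t(5))$, with $t$ as in Lemma 3. Lemma 5 supplies the hypothesis of Lemma 3 for every $m$.

Suppose that a minimal separator of $G$ contains an independent set $U$ of size $n_0$. Deleting the separator leaves two components $A$ and $B$ in each of which every vertex of $U$ has a neighbor. Apply Lemma 3 to $A$ to get a tame tree $T_A$ with $t(5)$ leaves in $U$. Apply it to $B$ and these leaves to get a tame tree $T_B$ with five of them as leaves.

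The union $H=T_A\cup T_B$ is tame. Indeed, since $U$ is independent, every face with at least two elements on the side of $A$ contains a vertex of $A$, and likewise for $B$. No face meets both $A$ and $B$. So the two sequences of expansions do not interfere, and the union of the resulting subcomplexes is closed.

Deleting the five common leaves from $H$ leaves two disjoint trees. Choose a gauge in which both are positive. They are joined by five paths of length two, and three of these have the same sign. These three paths and the two trees form a connected balanced subgraph of cycle rank two, contrary to Lemma 6.

Hence no minimal separator contains $n_0$ independent vertices. Dallard, Milanič and Štorgel [16, Section 3] proved that every such graph has a tree decomposition whose bags have independence number at most $2n_0-2$. By Lemma 5 with $m=k$, each bag has at most $4k(2n_0-2)$ vertices. The theorem follows with $C=8n_0$. ∎

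## 5 Concluding remarks

Signs do enlarge the class of junction graphs with a unique fixed point, as (Ex.1) shows. They cannot take it far beyond exact inference: whenever such a guarantee holds with tables of size $2^k$, there is a junction tree with tables of size at most $2^{3k}$. Beyond that range, a guarantee for (1) must restrict the numerical values of the parameters. Reweighted methods, which change the counting numbers, are outside the scope of our theorems.

Three questions remain. We have not shown that the condition in Theorem 3(1) is sufficient, so we do not have a full classification of $s$-unique junction graphs. The best factor in Theorem 3(3) lies between two and three, and our constant in Theorem 5 is very large. Finally, Theorem 5 requires every pair of variables in a cluster to be allowed to interact, and we do not know whether that assumption can be removed. Theorems 3 and 4 do not need it.
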